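\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Exact Price of Not Knowing the Network:\\ An All-or-Nothing Law for Recommenders with\\ Contractive Influence and Concave Click Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommender that trades clicks against polarization can do better if it knows who influences whom. We determine how much better in the worst case, and how long it takes to learn enough to collect the gain. We assume contractive social influence, strongly concave click rates that peak when content matches opinion, and a quadratic polarization penalty with or without a tolerance band. With $n$ users and $T$ rounds of interaction, the best guaranteed ratio to the optimal steady-state cost, up to an additive $o(n)$, equals one explicit constant $\rho^\star>1$ throughout the range $1\ll T\ll n$. A network-agnostic recommender attains it, using only each user's own clicks and no opinion data. No recommender guarantees a smaller ratio, even if it observes all opinions exactly. For Friedkin--Johnsen dynamics the ratio drops to $1$ once $T\gg n$, again from clicks alone.
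\end{abstract}

\section{Introduction}

Recommendations change opinions, and opinions decide which recommendations are clicked \cite{rossi}. On a social platform this loop runs through the network, since content shown to one user also moves those who listen to her. Chandrasekaran, De Pasquale, Belgioioso and D\"orfler \cite{source} use \emph{online feedback optimization} (OFO) to exploit this effect. Their recommender learns the $n\times n$ sensitivity of opinions to content. In simulation, its polarization cost is about $9\%$ lower than that of \emph{naive OFO}, a baseline with a constant diagonal sensitivity.

That experiment has $15$ users and $25{,}000$ rounds. A large platform is in the opposite regime, with far more users than rounds. We therefore ask i) how much knowledge of the network is worth, and ii) how much of that value can be learned in a given time. For contractive social influence and concave click rates, we answer both questions exactly in the minimax sense. A suitably tuned naive OFO is optimal until the number of rounds becomes proportional to the number of users.

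\subsection*{Related Work}

\textbf{Recommender systems.} Model-based controllers for networked users appear in \cite{sprenger,mariano}, and a bandit method that intervenes on the graph appears in \cite{cinus}. The design in \cite{source} allows more general dynamics and click rates than we do. It needs labelled opinions for training, and its guarantee concerns a stationarity residual. It does not compare the cost with the global optimum or analyze the naive baseline.

\textbf{Online feedback optimization.} An unknown sensitivity is usually estimated \cite{picallo} or replaced by zeroth-order exploration \cite{he}; see \cite{hauswirth} for a survey. The closest analysis of a diagonal sensitivity is \cite{wang}. It identifies the stationary points with Nash equilibria and bounds their distance from the optimizer under diagonal dominance. It gives no lower bound for other controllers.

\textbf{Limits of learning.} Competitive ratios under limited model information were studied in \cite{langbort}, and adaptation can remove such a loss over an infinite horizon \cite{farokhi}. Regret bounds under sparse network interference are given in \cite{bastani}. Solving linear systems or least squares problems without access to the transpose needs order $n$ forward products \cite{dem,hht}. The same obstruction operates here, since a platform can apply the sensitivity but the gradient needs its transpose. These results do not identify the best cost attainable with fewer experiments. Table~\ref{tab:lit} summarizes the closest ones.

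\begin{table}[t]
\centering\footnotesize
\caption{Guarantees for optimization over an unknown network.}\label{tab:lit}
\begin{tabular}{llll}
Work & Data & Guarantee & Lower bound\\ \hline\hline
\cite{source} & clicks, ratings & stationarity & none\\
\cite{wang} & exact outputs & distance to optimizer & none\\
\cite{bastani} & noisy rewards & regret, sparse graphs & on the rate\\
This work & clicks & global cost ratio & same constant\\ \hline
\end{tabular}
\end{table}

\subsection*{Contributions}

Under Assumptions~\ref{as:dyn} and~\ref{as:click}, which allow nonlinear dynamics, directed networks and unknown heterogeneous click rates, we prove three results.
\begin{enumerate}
\item[(i)] With an explicit diagonal sensitivity, the equilibrium of naive OFO is within a closed-form factor $\rho^\star$ of the global optimum. It can be approximated from clicks, with no training data, in a number of rounds independent of $n$.
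\item[(ii)] Guaranteeing any smaller factor takes $\Omega(n)$ rounds. This holds for every adaptive, randomized and centralized recommender, even with noiseless access to all opinions.
\item[(iii)] For Friedkin--Johnsen dynamics, $O(n)$ rounds of clicks bring the cost per user within any fixed tolerance of the global optimum.
\end{enumerate}
The lower bound is a worst-case statement, and its instances are dense and directed. Sparse networks can be easier to learn \cite{bastani}.

The proof of (i) sums per-user inequalities, as in Roughgarden's smoothness method \cite{roughgarden}. Its constant solves a scalar Riccati equation, as do related constants in robust and competitive control \cite{glover,goel}. Part (ii) bounds a correlation by a mutual information, as in \cite{russo}. Part (iii) uses simultaneous perturbation \cite{spall} with residual feedback \cite{zhang}.

\subsection*{Outline}

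Section~\ref{sec:setup} defines the price of not knowing the network. Section~\ref{sec:design} gives the design and the main theorem, and Section~\ref{sec:cases} examines special cases. Section~\ref{sec:concl} lists open questions. Proofs are in the Appendix.

\subsection*{Notations and Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $1_n$ for the vector of ones, and $\Pi_{\mathcal C}$ for projection onto $\mathcal C$. Absolute values and inequalities of vectors are entrywise. Mutual information is $I(\cdot\,;\cdot)$ and differential entropy is $\mathsf h$. The letter $C$ denotes constants that depend only on the fixed parameters of Section~\ref{sec:setup}, never on $n$.

We use two standard facts \cite{blm}. First, if $X'$ has the law of $X$ and is independent of $Y$, then for bounded $f$,
\begin{equation}\label{eq:dv}
\E f(X,Y)\le I(X;Y)+\log\E e^{f(X',Y)}.
\end{equation}
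Second (Efron--Stein), a function of independent uniform signs that changes by at most $d_j$ when sign $j$ is flipped has variance at most $\frac14\sum_jd_j^2$.

\section{Problem setup}\label{sec:setup}

\subsection{Social Network Modelling}

In round $k$, the users hold opinions $x^k\in[-1,1]^n$ and receive content with positions $p^k\in[-1,1]^n$. From an arbitrary $x^0$, opinions follow
\begin{equation}\label{eq:dyn}
x^{k+1}=\Gamma_pp^k+(I_n-\Gamma_p)F(x^k).
\end{equation}
Here $\Gamma_p=\mathrm{diag}[\alpha]$ contains the susceptibilities to content, and $F:[-1,1]^n\to[-1,1]^n$ describes social and external influence. We fix parameters $0<\bar\alpha<1$, $0<\sigma\le r<1$, $0<a\le\frac14$ and $\bar a\ge a$.

\begin{assumption}[Contractive influence]\label{as:dyn}
Each $\alpha_i$ lies in $[0,\bar\alpha]$. There is a matrix $M\ge0$ with $\|M\|\le\sigma$ and $M1_n\le r1_n$ such that $|F(x)-F(x')|\le M|x-x'|$ for all $x,x'$. \hfill$\square$
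\end{assumption}

The dynamics then contract by the factor $r$ in the infinity norm. A constant $p$ leads to a unique steady state $h(p)$, and $h$ is $(1-\sigma)^{-1}$-Lipschitz.

\begin{example}[Friedkin--Johnsen dynamics]\label{ex:fj}
The extension of \cite{fj} used in \cite{source} is
\[
x^{k+1}=(I_n-\Gamma_p-\Gamma_d)Ax^k+\Gamma_pp^k+\Gamma_dd,
\]
with $A$ row-stochastic and $d\in[-1,1]^n$. It is the case
\[
F(x)=Mx+(I_n-\mathrm{diag}[M1_n])d,
\]
where $M=(I_n-\Gamma_p)^{-1}(I_n-\Gamma_p-\Gamma_d)A\ge0$. We call such platforms FJ. If the row sums of $M$ are at most $r_0$ and the column sums of $A$ are at most $r_1$, then $\|M\|\le r_0\sqrt{r_1}$. \hfill$\triangle$
\end{example}

\begin{assumption}[Concave confirmation bias]\label{as:click}
Given the past and $p^k$, users click independently, user $i$ with probability $\psi_i(p_i^k-x_i^k)$. Each $\psi_i:[-2,2]\to[0,1]$ is twice continuously differentiable, with $\psi_i'(0)=0$ and $2a\le-\psi_i''\le2\bar a$. \hfill$\square$
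\end{assumption}

A platform is \emph{admissible} if it satisfies both assumptions.

\subsection{Problem formulation}

Let $L_i(u)=\psi_i(0)-\psi_i(u)$ be the click rate lost through a mismatch $u$. As in \cite{source}, polarization is measured by
\[
S(x)=\big(x-\Pi_{[\epsilon_1,\epsilon_2]}[x]\big)^2,\qquad -1<\epsilon_1\le0\le\epsilon_2<1.
\]
We set $\mu=1$ if $\epsilon_1=\epsilon_2=0$, so that $S(x)=x^2$, and $\mu=0$ if the tolerance band $[\epsilon_1,\epsilon_2]$ has positive width. For a weight $\gamma>0$, the steady-state cost is
\[
J(p)=\underbrace{\sum_iL_i\big(p_i-h_i(p)\big)}_{J^{\rm ctr}(p)}+\underbrace{\gamma\sum_iS\big(h_i(p)\big)}_{J^{\rm pol}(p)} .
\]
This is the objective of \cite{source}, shifted so that maximal engagement with no polarization costs zero. Its minimum $J^*$ over $[-1,1]^n$ is the cost achieved with full knowledge of the platform.

A \emph{$T$-round recommender} knows $n$ and the fixed parameters, but not $\alpha$, $F$, $\psi_i$ or $x^0$. For $T$ rounds it chooses positions from past clicks and its own randomness. It then commits to some $\hat p\in[-1,1]^n$. It is \emph{network-agnostic} if the positions shown to each user depend on no other user's clicks.

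\begin{definition}[Price of not knowing the network]
For a horizon $T=T(n)$, the price $\rho(T)$ is the infimum of all $\rho\ge1$ for which some $T$-round recommenders satisfy $\E J(\hat p)\le\rho J^*+o(n)$, uniformly over admissible platforms, as $n\to\infty$.
\end{definition}

\begin{problem}
Determine $\rho(T)$ and a recommender that attains it.
\end{problem}

\section{Recommender system design}\label{sec:design}

Let $\bar g=\bar\alpha/(1-\bar\alpha)$ and $s=\gamma\bar g^2/a$. The number $s$ measures how cheaply the most susceptible user can be moved. Let $\omega$ be the unique positive solution of
\begin{equation}\label{eq:omega}
(1+\omega/s)(1-\sigma^2+\mu\omega)=1,
\end{equation}
and define
\begin{equation}\label{eq:rho}
\rho^\star=1+\frac{\omega}{1-\sigma^2},\qquad K=\frac1{1-\sigma^2+\omega}.
\end{equation}
The design has two levels. The first selects a network-agnostic operating point, and the second reaches it from clicks.

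\subsection{Level I: Choice of the Diagonal Sensitivity}

With $x=h(p)$, naive OFO takes the steps
\[
p_i^+=\Pi_{[-1,1]}\Big[p_i-\eta_0\big((1-\hat H_i)L_i'(p_i-x_i)+\gamma\hat H_iS'(x_i)\big)\Big],
\]
where $\eta_0>0$ and $\mathrm{diag}[\hat H]$ stands in for the sensitivity. We choose
\begin{equation}\label{eq:H}
\hat H_i=\frac{K\alpha_i}{1-\alpha_i+K\alpha_i}.
\end{equation}
For $|b|\le1-\alpha_i$, let $\pi_i(b)$ be the minimizer over $q\in[-1,1]$ of
\begin{equation}\label{eq:local}
f_i(q,b)=L_i\big((1-\alpha_i)q-b\big)+K\gamma S(\alpha_iq+b).
\end{equation}
This function is strongly convex in $q$, with modulus at least $2a(1-\bar\alpha)^2$. At $b_i=(1-\alpha_i)F_i(x)$, the search direction above is a positive multiple of $\partial_qf_i(p_i,b_i)$. Hence $p$ is an equilibrium of naive OFO exactly when $p_i=\pi_i(b_i)$ for all $i$.

\begin{lemma}[Unique equilibrium]\label{lem:eq}
Under Assumptions~\ref{as:dyn}--\ref{as:click}, each $\pi_i$ is $C$-Lipschitz. The map $\mathcal T(x)=\Gamma_p\pi(b)+b$, where $b=(I_n-\Gamma_p)F(x)$, satisfies $|\mathcal T(x)-\mathcal T(x')|\le M|x-x'|$. Naive OFO with \eqref{eq:H} has a unique equilibrium $p^\natural$, and $x^\natural=h(p^\natural)$ is the fixed point of $\mathcal T$.
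\end{lemma}
\begin{proof}See Appendix~\ref{ap:eq}.\end{proof}

\begin{theorem}[Global guarantee for naive OFO]\label{thm:global}
Under Assumptions~\ref{as:dyn}--\ref{as:click},
\[
J^*\ \ge\ J^{\rm ctr}(p^\natural)+\frac{J^{\rm pol}(p^\natural)}{\rho^\star}.
\]
In particular, $J(p^\natural)\le\rho^\star J^*$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:global}.\end{proof}

Thus the total saving from knowing the network is at most a fraction $1-1/\rho^\star$ of the polarization cost at $p^\natural$. This makes precise, for our class, the observation in \cite{source} that the network matters because of polarization.

\subsection{Level II: Reaching the Equilibrium from Clicks}

The position shown in round $k$ does not affect $x^k$. By reproducing the same opinions many times and varying only the last position, one can trace each user's click curve and locate its peak.

A \emph{word} $\mathbf w$ is a finite sequence of position vectors. Let $x[\mathbf w]$ be the opinions reached by playing $\mathbf w$ from $h(0)$. Fix $\tau\in(0,\frac12)$, a grid of mesh $\tau$ in $[-1,1]$, and the least $k_0$ with $r^{k_0}\le\tau$. A \emph{trial} at $q$ plays $0$ for $k_0$ rounds, then $\mathbf w$, then $q1_n$, and records the last clicks. \emph{Reading} $\mathbf w$ means running $\lceil\tau^{-3}\rceil$ trials at each grid point. Let $\hat G_i(q)$ be the click frequency of user $i$ at the grid point nearest to $q$, and let $\hat x_i$ maximize $\hat G_i$.

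\begin{lemma}[Reading error]\label{lem:read}
Under Assumptions~\ref{as:dyn}--\ref{as:click}, conditionally on everything before the reading, each user satisfies
\begin{gather*}
\E\sup_{|q|\le1}\big|\hat G_i(q)-\psi_i(q-x_i[\mathbf w])\big|^2\le C\tau^2,\\
\E\big|\hat x_i-x_i[\mathbf w]\big|^2\le C\tau .
\end{gather*}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:learn}.\end{proof}

Algorithm~\ref{alg} uses readings to iterate $\mathcal T$. It reaches the equilibrium of naive OFO by local minimizations in place of gradient steps. All users are treated in parallel, each from her own clicks.

\begin{algorithm}[t]
\caption{Network-agnostic recommender $[\tau,j_0]$}\label{alg}
\begin{algorithmic}
\STATE Read the one-letter words $(1_n)$ and $(-1_n)$
\STATE $\hat\alpha_i\leftarrow$ half the difference of the two peaks, clipped to $[0,\bar\alpha]$
\FOR{$j=0,\dots,j_0$}
\STATE Read $(p^0,\dots,p^{j-1},0)$ to get curves $\hat G_i$ with peaks $\hat b_i$
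\STATE $p_i^j\leftarrow$ a grid point $q$ minimizing
\STATE \qquad $-\hat G_i\big((1-\hat\alpha_i)q\big)+K\gamma S(\hat\alpha_iq+\hat b_i)$
\ENDFOR
\STATE Commit to $\hat p=p^{j_0}$
\end{algorithmic}
\end{algorithm}

\subsection{Minimax Optimality Guarantees}

\begin{theorem}[All-or-nothing law]\label{thm:main}
Fix the parameters of Section~\ref{sec:setup}, and let $\rho^\star$ be given by \eqref{eq:omega}--\eqref{eq:rho}.
\begin{enumerate}
\item[(i)] For $\varepsilon\in(0,\frac12)$ and suitable $\tau,j_0$, Algorithm~\ref{alg} uses at most $C\varepsilon^{-16}\log^2(1/\varepsilon)$ rounds. On every admissible platform it achieves
\[\E J(\hat p)\le\rho^\star J^*+\varepsilon n.\]
\item[(ii)] For each $\rho\in[1,\rho^\star)$ there is $\kappa>0$ with the following property. For all large $n$ and every recommender with $T\le\kappa n$ rounds, some admissible FJ platform gives
\[\E J(\hat p)\ge\rho J^*+\kappa n.\]
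This remains true if the recommender knows $\Gamma_p$, $\Gamma_d$, $d$ and all $\psi_i$, and observes every $x^k$ exactly.
\item[(iii)] For each $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $n$, and a recommender using at most $C_\varepsilon n$ rounds of clicks that achieves, on every admissible FJ platform,
\[\E J(\hat p)\le J^*+\varepsilon n.\]
\end{enumerate}
Consequently, $\rho(T)=\rho^\star$ whenever $T\to\infty$ and $T/n\to0$. Restricted to FJ platforms, the price is $\rho^\star$ in the same range and is $1$ whenever $T/n\to\infty$.
\end{theorem}
\begin{proof}See Appendices~\ref{ap:learn}, \ref{ap:lower} and~\ref{ap:aware}. The last two sentences follow by letting $\varepsilon$ tend to zero slowly.\end{proof}

Part (ii) covers Kalman-filter sensitivity learning, zeroth-order methods and every other adaptive scheme. Below a linear horizon, pooling data across users and measuring opinions perfectly do not improve the guaranteed ratio. We have not optimized the power of $\varepsilon$ in (i).

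\begin{remark}[Other clicking behaviours]
Assumption~\ref{as:click} excludes the two clicking behaviours simulated in \cite{source}, and our upper bounds do not cover them. The proof of (ii) uses only $0\le L_i(u)\le au^2$. It therefore also applies to their behaviour $\frac12+\frac12e^{-4u^2}$, with $a=2$.
\end{remark}

\section{Case Studies}\label{sec:cases}

\subsection{Impact of the Tolerance Band}

Without a band, \eqref{eq:omega} gives $\omega<\sigma^2$, so $\rho^\star<1/(1-\sigma^2)$ for every $\gamma$. With a band of any positive width,
\[
\rho^\star=1+\frac{s\sigma^2}{(1-\sigma^2)^2},
\]
which grows linearly in $\gamma$. The reason is that an informed recommender can move moderate users inside the band, at no polarization cost, to pull their extreme followers. Table~\ref{tab:rho} evaluates both cases.

\begin{table}[h]
\centering
\caption{The price $\rho^\star$ for $\gamma=1$, $a=1/4$ and $\bar\alpha=1/2$.}\label{tab:rho}
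\begin{tabular}{l|ccc}
 & $\sigma=0.3$ & $\sigma=0.5$ & $\sigma=0.7$\\ \hline\hline
No band & $1.08$ & $1.27$ & $1.78$\\
Band & $1.43$ & $2.78$ & $8.54$\\ \hline
\end{tabular}
\end{table}

\subsection{Equally Susceptible Users}

The instances in Theorem~\ref{thm:main}(ii) mix susceptible users with users whom content does not move. The law persists without this heterogeneity, with a smaller constant.

\begin{corollary}[Equal susceptibilities]\label{cor}
Let $\mu=1$ and $K\gamma\bar g\le2a$. Over admissible FJ platforms with $\alpha_i=\bar\alpha$ and $L_i(u)=au^2$ for all $i$, the price for $1\ll T\ll n$ is exactly
\[
1+\frac{\omega^2}{s\sigma^2}<2,
\]
and Algorithm~\ref{alg} attains it.
\end{corollary}
\begin{proof}See Appendix~\ref{ap:cor}.\end{proof}

\subsection{Networks with Hubs}

A user with many followers can make $\|M\|$ exceed one. Some restriction on $M$ is unavoidable, because $\rho^\star\to\infty$ as $\sigma\to1$. A weighted guarantee survives, however.

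Take any FJ platform with $\alpha_i\le\bar\alpha$ and $M1_n\le r1_n$ that satisfies Assumption~\ref{as:click}, and let $\nu$ be a stationary distribution of $A$. Jensen's inequality gives $\sum_i\nu_i(Mz)_i^2\le r^2\sum_i\nu_iz_i^2$. Summing \eqref{eq:user} with the weights $\nu_i$ proves Theorem~\ref{thm:global}, with $\sigma=r$, for the cost in which user $i$ has weight $\nu_i$. The recommender need not know $\nu$.

\section{Conclusion}\label{sec:concl}

Under contractive influence and concave confirmation bias, the worst-case value of knowing the network is the factor $\rho^\star$, and none of it can be secured in a sublinear number of rounds. For FJ dynamics, all of it can be secured in a superlinear number. We have not determined the price when $T/n$ tends to a positive constant. The exact price for nonconcave click rates is also open, as is part (iii) for nonlinear dynamics.

\section*{Appendix}
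\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma \ref{lem:eq}}\label{ap:eq}

Drop the index $i$. For two values of $b$, let $\Delta$ denote the differences in $b$, $q=\pi(b)$, $u=(1-\alpha)q-b$ and $x=\alpha q+b$. Write $\Delta L'=\ell\,\Delta u$ and $K\gamma\,\Delta S'=m\,\Delta x$, with $\ell\in[2a,2\bar a]$ and $m\in[0,2K\gamma]$. Adding the two first-order optimality conditions gives
\[
\big((1-\alpha)\ell\,\Delta u+\alpha m\,\Delta x\big)\Delta q\le0 .
\]
Hence, for some $t\in[0,1]$,
\begin{align*}
\Delta q&=t\,\frac{(1-\alpha)\ell-\alpha m}{(1-\alpha)^2\ell+\alpha^2m}\,\Delta b,\\
\Delta x&=\Big(1-t+t\,\frac{(1-\alpha)\ell}{(1-\alpha)^2\ell+\alpha^2m}\Big)\Delta b .
\end{align*}
So $|\Delta q|\le C|\Delta b|$ and $|\Delta x|\le|\Delta b|/(1-\alpha)$, which gives the bound on $\mathcal T$. Thus $\mathcal T$ is a contraction of $[-1,1]^n$ in the infinity norm and has a unique fixed point.

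If $p$ is an equilibrium, then $h(p)$ is fixed by $\mathcal T$. Conversely, if $x=\mathcal T(x)$, then $p=\pi((I_n-\Gamma_p)F(x))$ has $h(p)=x$ and is an equilibrium. \qed

\subsection{Proof of Theorem \ref{thm:global}}\label{ap:global}

Put $K_0=1+\omega/s$, so that $1/K_0=1-\sigma^2+\mu\omega$. Comparing coefficients shows that, for all real $z,w$,
\begin{equation}\label{eq:square}
\frac{w^2}{s}+\mu z^2+\frac{(z-w)^2-\sigma^2z^2}{\omega}=\frac{(K_0w-z)^2}{\omega K_0}.
\end{equation}

Write $p=p^\natural$, $x=h(p)$ and $u=p-x$. Let $p'$ be any feasible vector, with $x'=h(p')$ and $u'=p'-x'$. With $g_i=\alpha_i/(1-\alpha_i)$, the steady-state equation reads $x_i=g_iu_i+F_i(x)$. Set $z=x'-x$ and $w_i=g_i(u_i'-u_i)$. Then $z-w=F(x')-F(x)$, so $\|z-w\|\le\sigma\|z\|$.

We claim that each user satisfies, with the index omitted,
\begin{equation}\label{eq:user}
\frac{L(u')-L(u)}{\gamma}+S(x')+\frac{(z-w)^2-\sigma^2z^2}{\omega}\ge\frac{S(x)}{\rho^\star}.
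\end{equation}
The last terms on the left have a nonpositive sum over users. Summing \eqref{eq:user} therefore proves the theorem.

Let $D$ be the left side of \eqref{eq:user}. Put $v=K_0w-z$ and $e=x-\Pi_{[\epsilon_1,\epsilon_2]}[x]$, so that $S(x)=e^2$ and $S'(x)=2e$. Strong convexity and $g\le\bar g$ give
\[
L(u')-L(u)\ge L'(u)(u'-u)+\gamma w^2/s .
\]
By \eqref{eq:square},
\begin{equation}\label{eq:D}
D\ge\frac{L'(u)(u'-u)}{\gamma}+S(x')-\mu z^2+\frac{v^2}{\omega K_0}.
\end{equation}
Let $N=L'(u)/\gamma+2Kge$. This is a positive multiple of $\partial_qf$ at the minimizer $p$ of \eqref{eq:local}.

\emph{Case 1: $N(u'-u)\ge0$.} With $t=K/K_0$, the first term in \eqref{eq:D} is at least $-2Kew=-2te(v+z)$. Minimizing over $v$ gives
\[
D\ge\big[S(x')-\mu z^2-2tez\big]-t^2\omega K_0e^2 .
\]
If $\mu=1$, then $K=K_0$ and $t=1$, and the bracket equals $e^2$. So $D\ge(1-\omega K)e^2=e^2/\rho^\star$.

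If $\mu=0$, then $\rho^\star=1+\omega K_0$ and $t=1/\rho^\star$. Let $e'=x'-\Pi_{[\epsilon_1,\epsilon_2]}[x']$. The variational inequality for the projection gives $ee'\ge e(z+e)$. Hence
\[
S(x')\ge2tee'-t^2e^2\ge2tez+(2t-t^2)e^2,
\]
and $D\ge(2t-t^2\rho^\star)e^2=e^2/\rho^\star$.

\emph{Case 2: $N(u'-u)<0$.} Suppose $N>0$ and $u'<u$; the other case is symmetric. Optimality forces $p=-1$. Then $u\le0$ and $L'(u)\le0$, so $N>0$ implies $e>0$. Also $L'(u)(u'-u)\ge0$ and $z=(p'-p)-(u'-u)>0$. Now \eqref{eq:D} gives
\[
D\ge S(x')-\mu z^2\ge S(x)+2ez\ge S(x).
\]
This proves \eqref{eq:user}. \qed

\subsection{Proof of Lemma \ref{lem:read} and Theorem \ref{thm:main}(i)}\label{ap:learn}

At each probe, the opinions are within $2\tau$ of $x[\mathbf w]$ in the infinity norm. Since $\psi_i$ is $C$-Lipschitz, the bias of $\hat G_i$ is at most $C\tau$ everywhere. The clicks in a reading are conditionally independent. Each of the $O(1/\tau)$ frequencies therefore has variance at most $\tau^3$, and summing these variances gives the first bound. Moreover, $a|\hat x_i-x_i[\mathbf w]|^2\le L_i(\hat x_i-x_i[\mathbf w])$, which is at most twice the uniform error of $\hat G_i$. This proves Lemma~\ref{lem:read}.

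Since $x[(1_n)]-x[(-1_n)]=2\alpha$, we have $\E|\hat\alpha_i-\alpha_i|\le C\sqrt\tau$. Let $x^j=x[(p^0,\dots,p^{j-1})]$ and $b^j=(I_n-\Gamma_p)F(x^j)$. The word read in step $j$ leads to the opinions $b^j$. So the function minimized in that step differs from $f_i(\cdot,b_i^j)-\psi_i(0)$ by a uniform error of mean at most $C\sqrt\tau$. Strong convexity yields
\[
\E\|p^j-\pi(b^j)\|^2\le C\sqrt\tau\,n .
\]
We also have $x^{j+1}=\mathcal T(x^j)+\Gamma_p(p^j-\pi(b^j))$, and $\mathcal T$ is $\sigma$-Lipschitz. By Minkowski's inequality and induction,
\[
\big(\E\|x^j-x^\natural\|^2\big)^{1/2}\le C(\sigma^j+\tau^{1/4})\sqrt n .
\]
The same bound holds for $p^j-p^\natural$, because $\pi$ is $C$-Lipschitz. Finally, $J$ is $C\sqrt n$-Lipschitz, so
\[
\E J(\hat p)\le J(p^\natural)+C(\sigma^{j_0}+\tau^{1/4})n.
\]
Take $\tau$ of order $\varepsilon^4$ and $j_0$ of order $\log(1/\varepsilon)$, and apply Theorem~\ref{thm:global}. The number of rounds is $O(j_0\tau^{-4}(k_0+j_0))$. \qed

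\subsection{Proof of Theorem \ref{thm:main}(ii)}\label{ap:lower}

One exact linear measurement can reveal an entire sign vector. A small continuous perturbation of the signs prevents this.

\begin{lemma}[Hiding signs from exact measurements]\label{lem:hide}
For $\varepsilon\in(0,\frac14]$ there is $\kappa_0>0$ such that, for all large $m$, some random $\eta\in\mathbb R^m$ with $1-2\varepsilon\le|\eta_j|\le1$ has the following property. If a randomized procedure makes at most $\kappa_0m$ adaptive exact linear measurements of $\eta$ and outputs $v\in[-1,1]^m$, then $\E|\langle\eta,v\rangle|\le3\varepsilon m$.
\end{lemma}

\begin{proof}
Choose $\varsigma\in(0,1)$ so that $\mathcal N(0,\varsigma^2)$ gives mass at least $e^{-\varepsilon^2/2}$ to $[-\varepsilon,\varepsilon]$. Let $Z$ have independent entries with this law conditioned on that interval. Let $\chi$ be an independent uniform sign vector, and set $\eta=(1-\varepsilon)\chi+Z$.

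Fix the randomness of the procedure. By Gram--Schmidt and padding, we may assume that it makes $T=\lfloor\kappa_0m\rfloor$ measurements along orthonormal vectors. Their values $Y\in\mathbb R^T$ satisfy $\|Y\|^2\le m$. The Gaussian maximum-entropy bound gives $\mathsf h(Y)\le\frac T2\log(2\pi em/T)$.

Suppose first that $Z$ were an unconditioned Gaussian vector. Given $\chi$ and the earlier values, each new value would be Gaussian with variance $\varsigma^2$. The density of $Y$ given $\chi$ would then be at most $(2\pi\varsigma^2)^{-T/2}$. The actual law of $Z$ is at most $e^{\varepsilon^2m/2}$ times the Gaussian law, and this domination passes to $Y$. Thus $\mathsf h(Y|\chi)\ge\frac T2\log(2\pi\varsigma^2)-\varepsilon^2m/2$, and
\[
I(\chi;Y)\le\frac{\varepsilon^2m}{2}+\frac T2\log\frac{em}{T\varsigma^2}\le\varepsilon^2m-\log2
\]
for small $\kappa_0$ and large $m$.

For fixed $v\in[-1,1]^m$ we have $\E e^{\varepsilon|\langle\chi,v\rangle|}\le2e^{\varepsilon^2m/2}$. So \eqref{eq:dv} gives $\E|\langle\chi,v(Y)\rangle|\le\frac32\varepsilon m$. Since $|\langle Z,v\rangle|\le\varepsilon m$, the lemma follows.
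\end{proof}

\emph{Step 1: the platform.} Write the band as $[o-\delta,o+\delta]$, so that $|o|+\delta<1$. Put
\[
\theta=1-\frac1{K_0}\in(0,\sigma^2],\qquad b_0=\sqrt{(\sigma^2-\theta^2)(1-\sigma^2)}.
\]
Identity \eqref{eq:square} at $z=1$, $w=1-\theta$ gives
\begin{equation}\label{eq:A}
A_0:=\frac{(1-\theta)^2}{s}+\mu=\frac{\sigma^2-\theta^2}{\omega}.
\end{equation}
Fix a large integer $Q$ and then a small $\beta>0$, both independent of $n$ and $\varepsilon$. Let $\lambda=b_0/\sqrt Q$ and $m=\lfloor n/(2Q+2)\rfloor$. Draw $\eta_1,\dots,\eta_m$ from Lemma~\ref{lem:hide} and set $\eta_{m+j}=-\eta_j$. All users have $\psi_i(u)=1-au^2$ and $x_i^0=0$. They form three groups.
\begin{itemize}
\item There are $2m$ \emph{sources}, with $\alpha_j=\bar\alpha$ and $F_j(x)=o+\theta y_j$, where $y_j=x_j-o$. Define $\bar y=\frac1{2m}\sum_jy_j$ and $\zeta=\frac1{2m}\sum_j\eta_jy_j$.
\item There are $2Qm$ \emph{followers}, with $\alpha_i=0$ and known signs $\xi_i$, half of them positive. For them,
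\[
F_i(x)=o+\sigma^2(x_i-o)+\lambda(\bar y+\xi_i\zeta)+(1-\sigma^2)(\delta+\beta)\xi_i .
\]
\item Any remaining users have $\alpha_i=0$ and $F_i=0$. They cost nothing at $p_i=0$.
\end{itemize}

\emph{Step 2: admissibility.} Follower $i$ gives source $j$ the weight $\lambda(1+\xi_i\eta_j)/(2m)\ge0$. The nonzero row sums of $M$ are $\theta$ and $\sigma^2+\lambda$, both at most $\sigma$ for large $Q$. Sources have $d_j=o$. Followers have
\[
d_i=o+\frac{1-\sigma^2}{1-\sigma^2-\lambda}(\delta+\beta)\xi_i,
\]
which lies in $[-1,1]$ for large $Q$ and small $\beta$. So the platform is FJ, and $\Gamma_p$, $\Gamma_d$, $d$ do not depend on $\eta$.

The block of $M$ from sources to followers is $\lambda(11^\top+\xi\eta^\top)/(2m)$. Both $\xi$ and $\eta$ sum to zero, so its norm is $\lambda\sqrt Q=b_0$. Hence $\|M\|\le\|M_0\|$, where $M_0=\left[\begin{smallmatrix}\theta&0\\b_0&\theta'\end{smallmatrix}\right]$ and $\theta'=\sigma^2$. The matrix $\sigma^2I_2-M_0^\top M_0$ has a positive last diagonal entry and determinant
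\begin{equation}\label{eq:det}
(\sigma^2-\theta^2)(\sigma^2-\theta'^2)-\sigma^2b_0^2=0 .
\end{equation}
It is therefore positive semidefinite, and $\|M\|\le\sigma$.

\emph{Step 3: the cost of any recommender.} The opinions of the sources are known functions of the past positions. Each update of the followers involves one unknown number,
\[
\zeta=\frac1m\sum_{j\le m}\eta_jv_j,\qquad v_j=\frac{y_j-y_{m+j}}2\in[-1,1].
\]
Clicks can be simulated from positions and opinions. Thus $T$ rounds with exact opinions can be simulated by $T$ adaptive linear measurements of $\eta$. The steady state of the sources is a known function of $\hat p$. For $T\le\kappa_0m$, Lemma~\ref{lem:hide} gives $\E|\zeta|\le3\varepsilon$ at that steady state.

The followers settle at
\begin{equation}\label{eq:fol}
x_i=o+\frac{\lambda\bar y}{1-\sigma^2}+\xi_i\Big(\delta+\beta+\frac{\lambda\zeta}{1-\sigma^2}\Big).
\end{equation}
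The function $S(o+\cdot)$ is even and convex. The followers' average penalty is therefore at least $S(o+\delta+\beta+\lambda\zeta/(1-\sigma^2))$. The tangent at $\zeta=0$ gives
\begin{equation}\label{eq:alg}
\E J(\hat p)\ge2Qm\gamma\Big(\beta^2-\frac{6\beta\lambda\varepsilon}{1-\sigma^2}\Big).
\end{equation}

\emph{Step 4: the optimal cost.} Knowing $\eta$, hold the sources at $y_j=-t\eta_j$ by choosing $p_j=x_j+(1-\theta)y_j/\bar g$. Show each follower her own opinion. For small $t\ge0$ these positions are feasible, and if $\mu=0$ the sources stay in the band. Each source then costs at most $\gamma A_0t^2$. In \eqref{eq:fol} we have $\bar y=0$ and $\zeta=-t\nu_0$, where $\nu_0=\frac1{2m}\sum_j\eta_j^2\ge(1-2\varepsilon)^2$. Hence
\[
\frac{J^*}{2m\gamma}\le A_0t^2+\Big(\sqrt Q\beta-\frac{b_0\nu_0t}{1-\sigma^2}\Big)^2 .
\]
The minimizing $t$ is at most $\sqrt Q\beta/(2\sqrt{A_0})$, so it is allowed when $\beta$ is small. By \eqref{eq:A}, $b_0^2/A_0=\omega(1-\sigma^2)$. Therefore
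\begin{equation}\label{eq:opt}
J^*\le\frac{2Qm\gamma\beta^2}{1+(1-2\varepsilon)^4\,\omega/(1-\sigma^2)} .
\end{equation}

As $\varepsilon\to0$, the ratio of the right sides of \eqref{eq:alg} and \eqref{eq:opt} tends to $\rho^\star$. Given $\rho<\rho^\star$, a small fixed $\varepsilon$ thus makes the average of $J(\hat p)-\rho J^*$ at least a positive multiple of $n$. Some value of $\eta$ attains this average or more. \qed

\subsection{Proof of Theorem \ref{thm:main}(iii)}\label{ap:aware}

Let $W=(I_n-\Gamma_p)M$ and $H=\sum_{l\ge0}W^l\Gamma_p$. Then $h(p)=h(0)+Hp$, with $H\ge0$, $H1_n\le1_n$ and $\|H\|\le C$. The cost $J$ is convex. With $x=h(p)$ and $\ell_i=L_i'(p_i-x_i)$,
\[
\nabla J(p)=\ell+H^\top v,\qquad v_i=\gamma S'(x_i)-\ell_i .
\]

It suffices to estimate $\nabla J(p)$, for any given $p$ and $\tau\in(0,\frac12)$, with mean squared error $C\tau^2n$ in at most $C_\tau n$ rounds. Indeed, run $j_0$ projected gradient steps of size $j_0^{-1/2}$ with these estimates. The cube has diameter $2\sqrt n$ and $\|\nabla J\|\le C\sqrt n$. Telescoping the squared distance to a minimizer shows that the averaged iterate has expected cost at most $J^*+C(j_0^{-1/2}+\tau)n$.

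\emph{Local quantities.} Define $\phi_i(x)=\psi_i(\frac12-x)-\psi_i(-\frac12-x)$. Then $\phi_i'\in[2a,2\bar a]$ and $|\phi_i''|\le2\bar a$. Let $D_i=\phi_i'(h_i(0))$.

Read the empty word and a long word $(p,\dots,p)$ on a fine grid. Because $\psi_i''$ is bounded, difference quotients of the curves in Lemma~\ref{lem:read} estimate their derivatives. We obtain $\ell_i$, $v_i$ and $D_i$, each with mean squared error at most $\tau^2$, in a number of rounds independent of $n$. Clip the estimates to their known ranges and set $\tilde v_i=\hat v_i/\hat D_i$. Then $|\tilde v_i|\le C$ and $\E\|\mathrm{diag}[D]\tilde v-v\|^2\le C\tau^2n$. From now on, condition on these readings.

\emph{The transposed product.} Let $r^{k_0}\le\tau$. In trial $t$, draw $\xi^t\in\{\pm1\}^n$ and $q^t\in\{\pm\frac12\}^n$ independently and uniformly. Play $\tau\xi^t$ for $k_0$ rounds and then $q^t$. Let $z^t$ be the opinions and $c^t$ the clicks in that last round, and put $y_i^t=4q_i^tc_i^t$. Given everything before that round, the $y_i^t$ are independent with means $\phi_i(z_i^t)$. Moreover,
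\[
z^t=h(0)+\tau H_0\xi^t+e^t,\qquad H_0=\sum_{l<k_0}W^l\Gamma_p,
\]
where $\|e^t\|_\infty\le2\tau$ and $e^t$ is determined before the trial. Also $\|H-H_0\|\le C\tau$.

Since $\|z^t-h(0)\|_\infty\le3\tau$, the mean value theorem in $\xi_j^t$ gives
\[
\E[y_i^t\xi_j^t\mid\text{earlier trials}]=\tau(H_0)_{ij}\big(D_i+O(\tau)\big).
\]
Define $U^t=\tau^{-1}\langle\tilde v,y^t-y^{t-1}\rangle\,\xi^t$. Because $H_0\ge0$, the conditional mean of $U^t$ is within $C\tau\|H_0^\top1_n\|\le C\tau\sqrt n$ of $H_0^\top\mathrm{diag}[D]\tilde v$.

\emph{Variance.} We claim that $\E\langle\tilde v,y^t-y^{t-1}\rangle^2\le Cn$ for $t\ge C\log(2n)$. Given $z^t$, the variance of $\langle\tilde v,y^t\rangle$ is at most $Cn$, and its mean is $\sum_i\tilde v_i\phi_i(z_i^t)$. Each sign vector $\xi^{t'}$ or $2q^{t'}$ enters $z^t$ linearly through a nonnegative matrix $B$. The norms of these matrices sum to at most $1/(1-\sigma)$. Flipping coordinate $j$ of one such vector changes the conditional mean by at most $C(B^\top1_n)_j$. By Efron--Stein, that mean has variance at most $C\sum_B\|B^\top1_n\|^2\le Cn$.

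Shifting the trials by one couples $z^t$ and $z^{t-1}$ within $2r^{t-1}\le1/n$ in the infinity norm. So $\E\langle\tilde v,y^t\rangle$ and $\E\langle\tilde v,y^{t-1}\rangle$ differ by at most $C$. The claim follows, and it gives $\E\|U^t\|^2\le Cn^2/\tau^2$.

Discard the first $C\log(2n)$ trials and average the next $\lceil n/\tau^4\rceil$ vectors $U^t$. Their deviations from their conditional means are orthogonal, so they contribute mean squared error at most $C\tau^2n$. Together with the bounds above, the average estimates $H^\top v$ with mean squared error $C\tau^2n$. \qed

\subsection{Proof of Corollary \ref{cor}}\label{ap:cor}

For $\mu=1$ we have $\omega=s(K-1)$, $1/\rho^\star=1-\omega K$ and $(K-1)(1+sK)=\sigma^2K$.

In Appendix~\ref{ap:global}, $N>0$ would force $p=-1$ and $K\gamma\bar g\,x/a>1+x$. This is impossible when $K\gamma\bar g\le2a$, and $N<0$ is excluded in the same way. So $u=-K\gamma\bar g\,x/a$ and $J^{\rm ctr}(p^\natural)=sK^2J^{\rm pol}(p^\natural)$. By Theorem~\ref{thm:global}, $J(p^\natural)$ is at most $J^*$ times
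\[
\frac{1+sK^2}{1+sK}=1+\frac{\omega K}{1+sK}=1+\frac{\omega^2}{s\sigma^2}.
\]
This is below $2$ because $\omega K<1$. Appendix~\ref{ap:learn} transfers the bound to Algorithm~\ref{alg}.

For the lower bound, modify Appendix~\ref{ap:lower}. Give every user $\alpha_i=\bar\alpha$, take $b_0=(\sigma^2-\theta^2)/\sigma$, and give the followers
\[
F_i(x)=\theta x_i+B_i,\qquad B_i=\lambda\bar y+\xi_i(\beta+\lambda\zeta).
\]
Equation \eqref{eq:det} holds with $\theta'=\theta$, so the platform is admissible. Each round still reveals only $\zeta$.

At steady state, a follower has $(1-\theta)x_i=w_i+B_i$, where $w_i=\bar g(p_i-x_i)$. She costs
\[
\gamma\Big(\frac{w_i^2}{s}+x_i^2\Big)\ge\frac{\gamma B_i^2}{s+(1-\theta)^2}=\frac{\gamma B_i^2}{sA_0},
\]
and equality is feasible when $B_i$ is small. Steps 3 and 4 now give
\begin{align*}
\frac{\E J(\hat p)}{2m\gamma}&\ge\frac{Q(\beta^2-6\beta\lambda\varepsilon)}{sA_0},\\
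\frac{J^*}{2m\gamma}&\le\min_t\Big\{A_0t^2+\frac{(\sqrt Q\beta-b_0\nu_0t)^2}{sA_0}\Big\}.
\end{align*}
As $\varepsilon\to0$, the ratio of the right sides tends to $1+b_0^2/(sA_0^2)=1+\omega^2/(s\sigma^2)$. \qed

\end{document}
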